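# Uniform Perturbation of Central Paths and Search Directions for Near-Degenerate Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the componentwise, weight-independent accuracy known for a single interior point search direction has a counterpart for the entire central path when the error lies in the constraint matrix. For two real $m\times n$ matrices of rank $m<n$, let $\rho\in[0,1]$ be the largest relative difference between corresponding entries of their simplex tableaux, with $\rho=1$ if their bases differ. We prove that the distance between the orthogonal projections defining their search directions, maximized over all positive diagonal weights, is exactly $\rho$. If $\rho<1$, every central path of one matrix agrees with a central path of the other to within a factor $1+8n\rho/(1-\rho)$, in every component and for every value of the barrier parameter. The right-hand side and the costs are allowed to change, but an optimal solution is kept, and no nondegeneracy is assumed. If $\rho=1$, no finite factor works for all paths. An example with four equality constraints shows that the order $n\rho$ is unavoidable for small perturbations, however the right-hand side and costs are chosen.

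**Contents**

1. Introduction
2. Comparing the Constraint Matrices
3. Comparing the Search Directions
4. Comparing the Central Paths
5. Examples
6. Related Work
7. Conclusions

## 1 Introduction

We work with a linear program in standard form and its dual:

$$\min\{c^Tx : Ax=b,\ x\ge 0\},\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\}. \tag{1}$$

Here $A$ is a real $m\times n$ matrix of rank $m$, and $1\le m<n$. Since $s$ determines $y$, we speak of feasible pairs $(x,s)$. Write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, and let $\mathbf e$ be the vector of ones and $e_k$ the $k$th coordinate vector. Norms are Euclidean unless marked otherwise.

If a positive feasible pair exists, then (1) has an optimal solution, and for each $\mu>0$ exactly one positive feasible pair $(x(\mu),s(\mu))$ satisfies $XS\mathbf e=\mu\mathbf e$ [18]. We call this curve a *central path of $A$*. A matrix has many central paths, obtained by varying $b$ and $c$.

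A path-following method moves toward the point with parameter $\bar\mu$ by solving

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad X\Delta s+S\Delta x=\bar\mu\mathbf e-XS\mathbf e .$$

With $D=S^{-1}X$ and $p=(XS)^{-1/2}(\bar\mu\mathbf e-XS\mathbf e)$, the solution is

$$D^{1/2}\Delta s=P_Dp,\qquad D^{-1/2}\Delta x=(I-P_D)p,\qquad P_D=D^{1/2}A^T(ADA^T)^{-1}AD^{1/2}. \tag{2}$$

Hough [9] computes the projection $P_D$ by a complete orthogonal decomposition. Near the central path, she bounds the errors in $\Delta x_k$ and $\Delta s_k$, relative to $x_k$ and $s_k$, by the unit roundoff times a function of $A$ alone. Her bound does not involve $D$ and needs no nondegeneracy assumption.

That result concerns one step. It suggests a question about the whole curve: *if $A$ is replaced by $\tilde A$, does each central path survive, with small relative error in every component and for all $\mu$ at once?* Adding up the errors of single steps does not settle this, since the range of $\log\mu$ is infinite.

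The answer depends on one number $\rho=\rho(A,\tilde A)\in[0,1]$, which compares the simplex tableaux of the two matrices. Put $\gamma=(1+\rho)/(1-\rho)$. Let $\Gamma$ be the best factor within which every central path of either matrix can be matched by a central path of the other, with $b$ and $c$ free to change. For any two $m\times n$ matrices of rank $m$, we prove

$$\sup_D\|P_D-\tilde P_D\|=\rho\qquad\text{and}\qquad \sqrt\gamma\;\le\;\Gamma\;\le\;1+4n(\gamma-1). \tag{3}$$

In particular, $\Gamma$ is finite exactly when $\rho<1$. The lower bound on $\Gamma$ can hold with equality. The upper bound gives the correct order of $\log\Gamma$ in the worst case, for $n\ge140$ and $\rho\le1/2$.

The number $\rho$ is defined in §2. The identity in (3) is proved in §3 and the two inequalities in §4. The worst-case construction and two other examples appear in §5. We close with earlier work and conclusions.

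## 2 Comparing the Constraint Matrices

A *basis* of $A$ is a set $B$ of $m$ column indices for which $A_B$ is nonsingular. Its *tableau* is $T=A_B^{-1}A$, with entries $t_{ij}$ indexed by $i\in B$ and $1\le j\le n$. For $j\notin B$, we have $t_{ij}\neq0$ exactly when replacing $i$ by $j$ gives another basis. A tilde marks the corresponding object for a second $m\times n$ matrix $\tilde A$ of rank $m$.

**Definition 1** *If $A$ and $\tilde A$ do not have the same bases, let $\rho=1$. Otherwise, let*

$$\rho=\max\frac{|t_{ij}-\tilde t_{ij}|}{|t_{ij}|+|\tilde t_{ij}|},$$

*where the maximum is over all bases and all nonzero entries of their tableaux. In either case, let $\gamma=(1+\rho)/(1-\rho)\in[1,\infty]$.*

Thus $\rho<1$ when the bases agree and corresponding tableau entries have equal signs, that is, when the matrices have the same oriented matroid [3]. In that case $\gamma$ is the least number such that $1/\gamma\le\tilde t_{ij}/t_{ij}\le\gamma$ for every nonzero entry.

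The definition treats the primal and dual problems alike. Let $A^*$ be a matrix whose rows form a basis of the null space of $A$. The bases of $A^*$ are the complements of those of $A$, and its tableau entries are $t^*_{ji}=-t_{ij}$ for $i\in B$ and $j\notin B$. Hence

$$\rho(A^*,\tilde A^*)=\rho(A,\tilde A). \tag{4}$$

The central paths of $A^*$ are those of $A$ with $x$ and $s$ interchanged.

We need one classical fact. A nonzero vector in a subspace is *elementary* if its support is minimal. Every vector $z$ in the subspace is a sum of elementary vectors $g$ that *conform* to $z$, meaning that $g_kz_k>0$ whenever $g_k\neq0$. See [12] or [6, Lemma 2.1].

**Lemma 1** *Suppose $\rho<1$. For each $z$ in the null space of $A$, there is a $\tilde z$ in the null space of $\tilde A$ such that $|\tilde z_k-z_k|\le\rho|z_k|$ for all $k$. The same holds for the row spaces.*

**Proof:** Let $g$ be an elementary null vector of $A$. Its support $C$ is a minimal dependent set of columns. The two matrices have the same bases, so $\tilde A$ has an elementary null vector $\tilde g$ with support $C$. Put $q_k=\tilde g_k/g_k$ for $k\in C$.

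Given distinct $i,j\in C$, extend $C\setminus\{j\}$ to a basis. In its tableaux, $t_{ij}=-g_i/g_j$ and $\tilde t_{ij}=-\tilde g_i/\tilde g_j$. Therefore $1/\gamma\le q_i/q_j\le\gamma$. Scale $\tilde g$ so that $\min q_k+\max q_k=2$. Then every $q_k$ lies in $[1-\rho,1+\rho]$, and so $|\tilde g-g|\le\rho|g|$ componentwise.

Now write $z$ as a sum of conforming elementary vectors $g$, and let $\tilde z$ be the sum of the corresponding $\tilde g$. Then $|\tilde z-z|\le\rho\sum|g|=\rho|z|$. The statement for row spaces follows from (4). $\square$

Before using $\rho$, we relate it to the usual condition measure $\chi_A=\max_B\|A_B^{-1}\|$. This is also the supremum of $\|(ADA^T)^{-1}AD\|$ over positive diagonal $D$ [7].

**Theorem 1** *Let $\tilde A=A+E$ and $\eta=\chi_A\|E\|<1$. If every singular $m\times m$ submatrix of $A$ remains singular in $\tilde A$, then $\rho\le\eta/(1-\eta)$. Otherwise $\rho=1$.*

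**Proof:** Let $A(\sigma)=A+\sigma E$ for $0\le\sigma\le1$. Every basis $B$ of $A$ is a basis of $A(\sigma)$, and

$$\|A(\sigma)_B^{-1}\|\le\chi_A/(1-\sigma\eta).$$

So $\tilde A$ either has an additional basis, in which case $\rho=1$, or has the same bases as $A$. Assume the latter.

Let $B$ and $B'$ be bases, with $B'$ obtained by replacing $i$ with $j$. Let $t=t(\sigma)\neq0$ be entry $(i,j)$ of the tableau of $A(\sigma)$ for $B$. Let $h^T$ be row $i$ of $A(\sigma)_B^{-1}$, and let $g$ be the null vector of $A(\sigma)$ supported in $B\cup\{j\}$ with $g_j=1$. Differentiation gives $t'=h^TEg$.

Pad the inverses of $A(\sigma)_B$ and $A(\sigma)_{B'}$ with zero rows to obtain two right inverses of $A(\sigma)$. Every column of their difference is a multiple of $g$. Since $g_i=-t$, comparing row $i$ shows that the difference is $\pm gh^T/t$. It follows that

$$\left|\frac{t'}{t}\right|\le\|E\|\,\frac{\|g\|\,\|h\|}{|t|}\le\frac{2\eta}{1-\sigma\eta}.$$

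Integration gives $\log\gamma\le-2\log(1-\eta)$. Finally, $\rho=\tanh(\tfrac12\log\gamma)\le-\log(1-\eta)\le\eta/(1-\eta)$. $\square$

## 3 Comparing the Search Directions

Suppose both matrices are used at the same point $(x,s)>0$. By (2),

$$\frac{|\Delta\tilde x_k-\Delta x_k|}{x_k}=\frac{|\Delta\tilde s_k-\Delta s_k|}{s_k}=\frac{|((\tilde P_D-P_D)p)_k|}{\sqrt{x_ks_k}}. \tag{5}$$

For a predictor step ($\bar\mu=0$) from a central point, the right side is $|((\tilde P_D-P_D)\mathbf e)_k|$. Every positive diagonal $D$ occurs at a central point: take $x=D^{1/2}\mathbf e$, $s=D^{-1/2}\mathbf e$, $b=Ax$, and $c=s$. The next theorem therefore describes the worst case of the errors measured in [9].

**Theorem 2** *With suprema taken over all positive diagonal matrices $D$,*

$$\sup_D\|P_D-\tilde P_D\|=\rho\qquad\text{and}\qquad\rho\le\sup_D\|(P_D-\tilde P_D)\mathbf e\|_\infty\le\sqrt n\,\rho .$$

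**Proof:** Orthogonal projections of equal rank satisfy $\|P_D-\tilde P_D\|=\|(I-\tilde P_D)P_D\|\le1$ [13]. The upper bounds are therefore immediate if $\rho=1$. If $\rho<1$, take a vector $D^{1/2}z$ in the range of $P_D$, with $z$ in the row space of $A$. Lemma 1 provides a vector $D^{1/2}\tilde z$ in the range of $\tilde P_D$ such that

$$\|D^{1/2}(\tilde z-z)\|\le\rho\,\|D^{1/2}z\|.$$

Hence $\|P_D-\tilde P_D\|\le\rho$, and both upper bounds follow.

For the lower bounds, observe that $P_D$ projects onto the row space of the scaled tableau $D_B^{-1/2}TD^{1/2}$, for any basis $B$.

Suppose first that the bases agree. Choose $B$, $i\in B$, and $j\notin B$ with $t=t_{ij}\ne0$, and write $\tilde t=\tilde t_{ij}$ and $\omega=|t\tilde t|^{-1/2}$. Set

$$d_k=\tau\ \ (k\in B\setminus\{i\}),\qquad d_i=1,\qquad d_j=\omega^2,\qquad d_k=1/\tau\ \ \text{otherwise}.$$

As $\tau\to\infty$, row $i$ of the scaled tableau tends to $e_i+\omega te_j$, and each other row $k$ tends to $e_k$. The same is true for $\tilde A$, with $\tilde t$ in place of $t$.

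So $P_D-\tilde P_D$ tends to the difference of the projections onto two lines in the $(i,j)$ plane. The angle $\theta$ between these lines satisfies

$$\sin\theta=\frac{\omega|t-\tilde t|}{\sqrt{(1+\omega^2t^2)(1+\omega^2\tilde t^2)}}=\frac{|t-\tilde t|}{|t|+|\tilde t|}.$$

On that plane the limit is symmetric with eigenvalues $\pm\sin\theta$. It has norm $\sin\theta$, and it maps $(1,1)$ to a vector of length $\sqrt2\sin\theta$, one of whose entries has magnitude at least $\sin\theta$. Maximizing over $B$, $i$, and $j$ gives both lower bounds.

If the bases differ, we may assume that $B$ is a basis of $A$ but not of $\tilde A$. Choose a null vector $\tilde z$ of $\tilde A$ supported in $B$, and an index $i$ with $\tilde z_i\ne0$. Set $d_i=\tau$, $d_k=\tau^2$ for the other $k\in B$, and $d_k=1$ for $k\notin B$.

As $\tau\to\infty$, $P_D$ tends to the coordinate projection onto $B$. On the other hand, $\tilde P_D$ annihilates $D^{-1/2}\tilde z$, whose direction tends to $\pm e_i$. Thus row $i$ of $P_D-\tilde P_D$ tends to $e_i^T$, and both suprema are at least $1$. $\square$

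The first identity involves neither the dimension nor the conditioning of $A$, and it does not require a small perturbation. It says that the normwise sensitivity of interior point projections equals the entrywise sensitivity of simplex tableaux.

## 4 Comparing the Central Paths

A uniform comparison of paths is impossible if $b$ and $c$ are held fixed. Consider

$$\text{maximize } x_1\quad\text{subject to}\quad x_1+x_2=1,\quad(1+\zeta)x_1+x_3=1,\quad x\ge0 .$$

When $\zeta=0$, the optimal vertex is degenerate and $x_2(\mu)\to0$ as $\mu\to0$. When $\zeta>0$, the limit is $\zeta/(1+\zeta)$. The relative difference is unbounded, although $\rho=\zeta/(2+\zeta)$ can be arbitrarily small. We must therefore let $b$ and $c$ move with the matrix.

**Definition 2** *Two central paths agree within a factor $K$ if $1/K\le\tilde x_k(\mu)/x_k(\mu)\le K$ for all $k$ and all $\mu>0$. Let $\Gamma(A,\tilde A)$ be the infimum of those $K$ for which every central path of either matrix agrees within a factor $K$ with some central path of the other. If there is no such $K$, let $\Gamma=\infty$.*

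Since $\tilde s_k/s_k=x_k/\tilde x_k$, paths that agree in $x$ also agree in $s$.

We choose the new data so as to preserve an optimal solution. Let $(x^*,y^*,s^*)$ be any optimal solution of (1), and set

$$\tilde b=\tilde Ax^*,\qquad\tilde c=\tilde A^Ty^*+s^*. \tag{6}$$

The pair $(x^*,s^*)$ is feasible and complementary for $(\tilde A,\tilde b,\tilde c)$, so it is optimal there too.

Two feasible pairs of the same problem have orthogonal primal and dual differences. Consequently,

$$x^Ts'+x'^Ts=x^Ts+x'^Ts' . \tag{7}$$

In particular, $x^Ts=x^Ts^*+x^{*T}s$ for feasible pairs of either problem.

**Lemma 2** *Suppose $\rho<1$. For each feasible pair $(x,s)$ of (1), the problem with data (6) has a feasible pair $(\hat x,\hat s)$ such that*

$$\hat x\ge x/\gamma,\qquad\hat s\ge s/\gamma,\qquad\hat x^T\hat s\le x^Ts .$$

**Proof:** Apply Lemma 1 to $x-x^*$, divide the result by $1+\rho$, and add $x^*$. This gives a solution of $\tilde A\hat x=\tilde b$ of the form

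$$\hat x_k=(1-\lambda_k)x_k^*+\lambda_kx_k,\qquad1/\gamma\le\lambda_k\le1 .$$

Hence $\hat x\ge x/\gamma\ge0$. Since $x_k^*s_k^*=0$ for every $k$, we also have $\hat x^Ts^*\le x^Ts^*$. The same construction in the row space gives $\hat s\ge s/\gamma$ with $x^{*T}\hat s\le x^{*T}s$. Adding the two inequalities and using (7) gives $\hat x^T\hat s\le x^Ts$. $\square$

**Theorem 3** *Suppose $\rho<1$ and (1) has a positive feasible pair. Then the problem with data (6) has a central path. For every $\mu>0$, the ratios $u_k=\tilde x_k(\mu)/x_k(\mu)$ satisfy*

$$\frac1{2n}\sum_{k=1}^n\left(u_k+\frac1{u_k}\right)\le\gamma \tag{8}$$

*and*

$$\max_k\,\max\{u_k,1/u_k\}\le1+4n(\gamma-1). \tag{9}$$

*In particular, $\Gamma\le1+4n(\gamma-1)$.*

**Proof:** Fix $\mu$, and let $(x,s)$ be the central point of (1). The pair $(\hat x,\hat s)$ from Lemma 2 is positive, so the perturbed problem has a central path. Let $(\tilde x,\tilde s)$ be its point with parameter $\mu$. By (7),

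$$\frac\mu\gamma\sum_k\left(\frac1{u_k}+u_k\right)=\frac{x^T\tilde s+\tilde x^Ts}{\gamma}\le\hat x^T\tilde s+\tilde x^T\hat s=\hat x^T\hat s+n\mu\le2n\mu .$$

This proves (8).

Put $\phi_k=|u_k^{1/2}-u_k^{-1/2}|$ and $\varphi=\|\phi\|$. Then (8) says that $\varphi^2\le2n(\gamma-1)$. Note also that $\gamma-1\ge2\rho$. If $n\rho>1/4$, then $1<2n(\gamma-1)$, and so

$$\max\{u_k,1/u_k\}\le2+\varphi^2\le1+4n(\gamma-1).$$

It remains to treat $a:=n\rho\le1/4$. Apply Lemma 1 to $x-x^*$ and $s-s^*$. We obtain vectors $\alpha$ and $\beta$ such that $x+X\alpha$ and $s+S\beta$ satisfy the perturbed equality constraints, with

$$|\alpha_k|\le\rho\,|1-x_k^*/x_k|,\qquad|\beta_k|\le\rho\,|1-s_k^*/s_k| .$$

Let $q_k=x_k^*/x_k+s_k^*/s_k\ge0$. By (7), $\sum_kq_k=n$. Using $x_k^*s_k^*=0$, we find

$$\|\alpha\|^2+\|\beta\|^2\le\rho^2\sum_k(2-2q_k+q_k^2)=\rho^2\sum_kq_k^2\le a^2. \tag{10}$$

The vectors $\tilde x-x-X\alpha$ and $\tilde s-s-S\beta$ lie in the null space and row space of $\tilde A$, respectively. Their inner product vanishes. Dividing it by $\mu$ and rearranging gives

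$$\varphi^2=\alpha^T\beta-\sum_k\alpha_k(1/u_k-1)-\sum_k\beta_k(u_k-1).$$

Both $|u_k-1|$ and $|1/u_k-1|$ are at most $\phi_k(1+\phi_k)$. Together with (10), this yields

$$\varphi^2\le\tfrac12a^2+\sqrt2\,a\,\varphi(1+\varphi).$$

If $\varphi>3a$, the right side is at most $(1/18+\sqrt2/3+\sqrt2/4)\varphi^2<\varphi^2$, a contradiction. So $\varphi\le3a\le3/4$, and

$$\max\{u_k,1/u_k\}-1\le\varphi(1+\varphi)\le8n\rho\le4n(\gamma-1).$$

This proves (9). The bound on $\Gamma$ follows because $\rho$ is symmetric in the two matrices. $\square$

When $\tilde A=A+E$, the data (6) are $b+Ex^*$ and $c+E^Ty^*$. One change in $b$ and $c$ thus compensates for the error in the matrix along the entire path.

Lemma 2 also transfers the iterates of an algorithm.

**Corollary 1** *Suppose $\rho<1$. Let a polygonal curve of feasible pairs of (1) satisfy $x_ks_k\ge\theta\,x^Ts/n$ for all $k$ at every point, where $\theta>0$. Then the problem with data (6) has such a curve with $\theta/\gamma^2$ in place of $\theta$ and no more segments. At corresponding points, its duality gap is between $1/\gamma^2$ and $1$ times the original gap.*

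**Proof:** Apply Lemma 2 at the breakpoints and interpolate linearly. The duality gap is an affine function of a feasible pair, so all three inequalities of the lemma persist along the segments. Hence $\hat x_k\hat s_k\ge x_ks_k/\gamma^2\ge\theta\,\hat x^T\hat s/(n\gamma^2)$. Summing the first of these inequalities over $k$ gives the lower bound on the gap. $\square$

We now turn to the converse: paths can be matched only if tableaux are close.

**Theorem 4** *For any two $m\times n$ matrices of rank $m$, we have $\Gamma\ge\sqrt\gamma$. In particular, $\Gamma=\infty$ if $\rho=1$.*

**Proof:** Assume $\Gamma<K<\infty$. We first establish the following claim.

*Let $I$ index independent columns of $A$, and let $J$ be its complement. Suppose $Aw=0$ and $w_J>0$. If $\tilde h$ lies in the row space of $\tilde A$ and vanishes on $I$, then there are numbers $\tilde w_k\in[w_k/K,Kw_k]$, for $k\in J$, such that $\sum_{k\in J}\tilde h_k\tilde w_k=0$.*

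Let $x^*$ equal a large number $M$ on $I$ and zero on $J$. Put $x=x^*+w>0$ and $s=X^{-1}\mathbf e$. Since the columns in $I$ are independent, we can choose $v$ in the row space of $A$, depending linearly on $s_I$, with $v_I=s_I$. As $M\to\infty$, $v$ tends to zero while $s_J$ stays fixed. For large $M$, the vector $s^*=s-v$ is therefore zero on $I$ and positive on $J$.

Take $b=Ax$ and $c=s$. Then $(x,s)$ is the central point with $\mu=1$, and $(x^*,s^*)$ is optimal. By (7), $x(\mu)^Ts^*\le n\mu$, so $x_J(\mu)\to0$ as $\mu\to0$.

Let $\tilde x(\mu)$ be a central path of $\tilde A$ that agrees with this one within a factor $K$. The quantity $\tilde h^T\tilde x(\mu)$ is independent of $\mu$ and tends to zero, so it is zero. The claim follows with $\tilde w_J=\tilde x_J(1)$.

Now let $B$ be a basis of $A$ and let $j\notin B$. For small $\zeta>0$, let $w$ be the null vector with $w_j=1$ and with all other nonbasic entries equal to $\zeta$.

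If $B$ were not a basis of $\tilde A$, some nonzero $\tilde h$ in the row space of $\tilde A$ would vanish on $B$. Choose $j$ with $\tilde h_j\ne0$. The claim with $I=B$ would then give $|\tilde h_j|=O(\zeta)$, which is false for small $\zeta$. By symmetry, the two matrices have the same bases.

Next suppose $t_{ij}<0$, so that $w_i=-t_{ij}+O(\zeta)>0$. Apply the claim with $I=B\setminus\{i\}$ and with $\tilde h$ equal to row $i$ of $\tilde T$. We obtain $\tilde w_i+\tilde t_{ij}\tilde w_j=O(\zeta)$. Letting $\zeta\to0$ gives

$$K^{-2}\le\tilde t_{ij}/t_{ij}\le K^2 .$$

A positive nonbasic entry becomes negative on passing to $A^*$ and $\tilde A^*$, which have the same $\Gamma$. So the inequality holds for all nonzero entries, and $\gamma\le K^2$. $\square$

Equality can occur. Suppose every $m\times m$ submatrix of $A$ is nonsingular, and let $\tilde A=AF^{-1}$, where $F$ is positive diagonal and $(\max_kf_k)(\min_kf_k)=1$. Then $\gamma=(\max_kf_k)^2$. The map $(x,s)\mapsto(Fx,F^{-1}s)$ is a bijection between the central paths, so $\Gamma=\sqrt\gamma$.

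## 5 Examples

The first example shows that the factor $n$ in Theorem 3 cannot be removed by a better choice than (6). The others compare $\rho$ with the usual measures of error.

### 5.1 A Path Near Three Degenerate Vertices

We construct a central path that passes within $O(1/n)$ of three degenerate vertices. After one matrix entry is changed, no right-hand side keeps all three degenerate.

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. For every $n\ge140$ and $0<r\le1/2$, there are $4\times n$ matrices of rank $4$ such that $\rho\le r$ and $\Gamma^2\ge1+c_0nr$.*

**Proof:** Let $N=n-6$, and let

$$A=\begin{pmatrix}1&-1&-1&1&0&0&0&\cdots&0\\0&0&1&-1&-1&1&0&\cdots&0\\1&1&1&1&1&1&0&\cdots&0\\1&1&3&3&4&4&-1&\cdots&-1\end{pmatrix},$$

where the last column appears $N$ times. Obtain $\tilde A$ by adding $\zeta>0$ to entry $(2,3)$.

We first check that any four of the seven distinct columns are independent. The first two rows of the first six columns give six distinct points on the ellipse $\xi_1^2+\xi_1\xi_2+\xi_2^2=1$. No three are collinear. So every $3\times3$ minor of the leading $3\times6$ block is nonzero, which handles the sets containing the last column.

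The null vectors of that block are

$$(\lambda_1+z,\ \lambda_1-z,\ \lambda_2+z,\ \lambda_2-z,\ \lambda_3+z,\ \lambda_3-z),\qquad\lambda_1+\lambda_2+\lambda_3=0 .$$

If such a vector is nonzero and has two zero entries, then $\lambda$ is a nonzero multiple of a permutation of $(1,-1,0)$ or $(1,1,-2)$. In each case $\lambda_1+3\lambda_2+4\lambda_3\ne0$, so the fourth row does not annihilate it. This handles the remaining sets.

The only singular $4\times4$ submatrices are thus those with a repeated column, and they remain singular in $\tilde A$. The number $\chi=\chi_A$ does not depend on $N$, and $\chi\ge1$ because the last column has unit length. Take $\zeta=r/(2\chi)$. Theorem 1 gives $\rho\le r$.

Now let $b=(0,0,2,0)^T$ and $c=(0,0,1,1,2,2,0,\dots,0)^T$. The primal feasible region is bounded and contains a positive point, so the central path exists. Its point $x(\mu)$ is the unique minimizer of $c^Tx/\mu-\sum_k\log x_k$.

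This problem is unchanged by permuting the last $N$ variables, and by simultaneously swapping the variables in the pairs $(1,2)$, $(3,4)$, and $(5,6)$. Hence the last $N$ entries of $x(\mu)$ are equal, and the first six are $\lambda_1,\lambda_1,\lambda_2,\lambda_2,\lambda_3,\lambda_3$. With $\sigma=2/(N\mu)$, the vector $\lambda$ minimizes

$$f(\lambda)-\frac2N\sum_{l=1}^3\log\lambda_l,\qquad f(\lambda)=\sigma(\lambda_2+2\lambda_3)-\log(\lambda_1+3\lambda_2+4\lambda_3),$$

subject to $\lambda_1+\lambda_2+\lambda_3=1$. Define $\mu_1,\mu_2,\mu_3$ by the following values of $\sigma$.

| $l$ | $\sigma$ | $\nabla f(e_l)$ |
|---|---|---|
| 1 | $3$ | $(-1,\ 0,\ 2)$ |
| 2 | $1/2$ | $(-1/3,\ -1/2,\ -1/3)$ |
| 3 | $1/8$ | $(-1/4,\ -5/8,\ -3/4)$ |

In row $l$, component $l$ of the gradient is smaller than the other two by at least $1/8$. At $\mu=\mu_l$, convexity of $f$ and the optimality condition for $\lambda$ give

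$$\frac{1-\lambda_l}8\le\nabla f(e_l)^T(\lambda-e_l)\le\nabla f(\lambda)^T(\lambda-e_l)=\frac2N\left(3-\frac1{\lambda_l}\right)\le\frac4N .$$

So $1-\lambda_l\le32/N$ at $\mu_l$.

Suppose a central path of $\tilde A$, with any right-hand side $\tilde b$, agrees with this path within a factor $K$. Put $\Lambda=K-1/K$. Then $|\tilde x_{2l-1}-\tilde x_{2l}|\le\Lambda\lambda_l$ for each $l$ and every $\mu$. Evaluate the first constraint at $\mu_3$, the second at $\mu_1$, and their sum at $\mu_2$. The results are

$$\tilde b_1\le\frac{32\Lambda}N,\qquad\tilde b_2\le\frac{32(\Lambda+\zeta K)}N,\qquad\tilde b_1+\tilde b_2\ge\frac\zeta K\left(1-\frac{32}N\right)-\frac{32\Lambda}N .$$

Combining these and multiplying by $NK$ gives

$$\zeta(N-64)\le(96+32\zeta)(K^2-1)\le128(K^2-1).$$

Since $N-64\ge n/2$, the theorem holds with $c_0=1/(512\chi)$. $\square$

For $\rho\le r\le1/2$, Theorem 3 gives $\Gamma\le1+16nr$. Together the two theorems show that, for $n\ge140$, the supremum of $\log\Gamma$ over pairs with $n$ columns and $\rho\le r$ lies between two positive absolute multiples of $\log(1+nr)$.

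### 5.2 Network and Vandermonde Matrices

The shortest path problems in [9] use reduced node-arc incidence matrices. Suppose the graph has a cycle that avoids the deleted node. Changing one nonzero entry of an arc on that cycle, by any nonzero amount, makes the columns of the cycle independent. Then $\rho=1$ and $\Gamma=\infty$. An arbitrarily small error can thus destroy uniform accuracy for a well-conditioned matrix.

The opposite also happens. Let $n=2m$ and $a_{kj}=j^{k-1}$, and form $\tilde A$ by moving each node $j$ by at most $\zeta\le1/4$. By Lagrange interpolation, for $j\notin B$,

$$t_{ij}=\prod_{k\in B\setminus\{i\}}\frac{j-k}{i-k}.$$

Moving the nodes changes $\log|j-k|$ by at most $4\zeta/|j-k|$ and changes no signs. Summing over the factors gives

$$\log\gamma\le16\zeta(1+\log m).$$

On the other hand, the entry $t_{1,2m}$ for the basis $\{1,\dots,m\}$ and the entry $t_{2m,1}$ for the complementary basis both have magnitude $\binom{2m-2}{m-1}$. Their product is unchanged by column scaling. Hence $\chi_A\|A\|\ge\binom{2m-2}{m-1}$, even after any rescaling of rows and columns. For $m=30$ this exceeds $10^{16}$, whereas Theorem 2 shows that no projection $P_D$ moves by more than $36\zeta$.

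## 6 Related Work

Hough and Vavasis [10] and Hough [9] bound rounding errors independently of the weights. The closest work on errors in the matrix is that of Wei [15] and Wei and De Pierro [17], who study stability and upper perturbation bounds for weighted pseudoinverses and projections, uniformly over the weights. The need to preserve ranks of submatrices is known from this line of work; see especially [16]. Theorem 1 is an estimate of the same kind. Theorem 2 differs in giving the exact worst case for the orthogonal projections, for every pair of full-rank matrices.

When $\tilde A$ is a positive column scaling of $A$, the upper bound in Theorem 2 reduces to Wielandt's inequality [8]. For two positive rows, $\log\gamma$ is Hilbert's projective metric. Burelle and Treib [4] apply that metric to all Plücker coordinates of positive flags, whereas $\gamma$ compares only adjacent bases. Our use of elementary vectors and tableaux follows the theory of circuit imbalances [5, 6], which measures the size of tableau entries of one matrix rather than their change between two.

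Nunez and Freund [11] bound the effect of data perturbations on central points, and Yildirim and Wright [19] study recovery from such perturbations in warm starts. These bounds depend on $\mu$ and on the conditioning of the whole instance. The example opening §4 shows why some such dependence is needed when $b$ and $c$ are prescribed. We know of no earlier result that matches entire paths with a relative error depending only on the two matrices.

The use of (7) to compare feasible and central points is standard [14, 2]. In particular, the proof of (8) adapts the factor $2n$ comparison with the max central path in [2]. The description of tropical central paths in [1] is an asymptotic relative of that estimate. The polygonal curves in Corollary 1 are those used to bound iteration counts in [1, 2]. Finally, §5.1 builds on the classical fact that an oriented matroid does not determine whether the diagonals of a hexagon are concurrent [3].

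## 7 Conclusions

Two full-rank constraint matrices have uniformly comparable central paths exactly when they have the same oriented matroid. The relative difference $\rho$ between their tableaux is the exact worst-case distance between the projections that define their search directions. When $\rho<1$, it also controls the distance between whole paths after one change in $b$ and $c$. These statements hold for degenerate and near-degenerate problems alike.

Our results concern exact solutions of perturbed problems and are not a rounding error analysis of a particular algorithm. Since $\rho$ is a maximum over all bases, we do not claim that it is easy to compute in general. The best constants in Theorems 3 and 5 also remain open, including whether $\Gamma$ itself can grow like $n\rho$ when $n\rho$ is large.
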